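\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\LEL}{\La_{\mathsf{EL}}}
\newcommand{\LEEL}{\La_{\mathsf{EEL}}}
\newcommand{\LO}{\La_{\mathsf{O}}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\On}{\mathsf{O}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\CB}{\mathbf{CB}}
\newcommand{\CBS}{\mathbf{CBS}}
\newcommand{\ext}[1]{\lVert #1\rVert}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\PNEXP}{\ensuremath{\mathrm{P}^{\mathrm{NEXP}}}}

\title{The Exact Complexity of Model Checking\\ in the Universal Belief Base Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

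\begin{document}
\maketitle

\begin{abstract}
Lorini's universal epistemic model consists of all multi-agent belief bases,
finite or infinite. Checking a formula at a finite state of this model is known
to be PSPACE-hard, but the existing algorithms require a finite vocabulary of
explicit beliefs. We show that the unrestricted problem is (i) PSPACE-complete
for explicit belief, implicit belief and `only believing', and (ii)
\PNEXP-complete once `believing at most' is available on its own. The same
bounds hold for satisfiability, with an integrity constraint in the input, and
under belief correctness. One agent suffices for hardness. We also show that,
contrary to a published theorem, `believing at most' distinguishes this model
from the belief structures of Fagin et al. In the absence of belief correctness
and of explicit belief operators, we restore the equivalence on an expressively
complete fragment.
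\end{abstract}

\section{Introduction}

A universal model is meant to contain every situation that a group of agents
could be in, including all their beliefs about one another. Mertens \& Zamir
\cite{MZ} constructed such a model for probabilistic beliefs, and Fagin et al.\
\cite{FHV} for qualitative ones. Both constructions proceed one order of belief
at a time. Lorini \cite{L19} proposed a direct construction, using the belief
base semantics of \cite{L18,L20}. A state consists of a valuation and one set of
formulas per agent, and an agent considers possible the states that satisfy her
formulas. The universal model, or \emph{universal context}, is the set of all
states.

Universal models matter in particular for the logic of only believing
\cite{Lev,HL,BL}. An agent believes \emph{at most} $\varphi$ if she considers
every $\varphi$-state possible, and she \emph{only} believes $\varphi$ if, in
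addition, she believes $\varphi$. These notions have their intended meaning only
if no state is missing from the model.

The universal context also gives a compact model checking problem, whose input
is just a finite state, a formula and an integrity constraint. Lorini
\cite[Theorem~27]{L19} showed that it is PSPACE-hard and gave no upper bound. De
Lima, Lorini \& Schwarzentruber \cite{LLS} later obtained a PSPACE algorithm, and
a reduction to quantified boolean formulas, for a language with `believing at
most'. They assume that all belief bases are drawn from a finite vocabulary
listed in the input, so that states can be enumerated. The same assumption is
made in \cite{LLPS}. To our knowledge, no decision procedure for `believing at
most' in the universal context itself has been published.

The aim of this paper is to determine the exact complexity of the original
problem. It is PSPACE-complete for the basic epistemic language, and it remains
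so when explicit belief and `only believing' are added. With `believing at most',
it is complete for \PNEXP, the class of problems solvable in polynomial time with
a NEXP oracle. Hence no polynomial reduction to quantified boolean formulas
exists for that language unless $\mathrm{PSPACE}=\mathrm{NEXP}$. Along the way we
refute Theorem~26 of \cite{L19}, according to which `believing at most' has the
same validities in the universal context as in the structures of Fagin et al.,
and we prove a corrected version for the case without belief correctness.

The source of these results is that an agent's set of alternatives is always
topologically closed. If it contains all $\varphi$-states, it also contains their
limits. A related phenomenon was found by Halpern \& Lakemeyer \cite{HL} in the
canonical model of K45$^n$. In the universal context, closure behaves much like
the existential quantifier of refinement modal logic \cite{RML}. Our closure
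formulas resemble the reduction axioms of that logic, and the idea of testing an
exponential tree through its refinements comes from \cite{BDP}. Our upper bound
uses the census technique of Hemachandra \cite{Hem}. Our lower bound starts from
a normal form for \PNEXP{} like that of Eiter, Lukasiewicz \& Predoiu \cite{ELP}.

Section~\ref{sec:sem} recalls the semantics. Section~\ref{sec:univ} characterizes
the sets of formulas that are realized in the universal context and computes the
closures of their truth sets. Section~\ref{sec:cbs} contains the comparison with
belief structures, and Section~\ref{sec:mc} the main theorem.
Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Belief base semantics}\label{sec:sem}

The semantics in this section is that of \cite{L19}. As in \cite{LLS}, we allow
explicit belief operators in the formulas to be evaluated.

\subsection{Belief bases and contexts}

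Fix a countably infinite set $\Atm$ of atoms and agents $1,\dots,n$, where
$n\geq 1$. The language $\La_0$ of explicit belief is given by
\[
\beta ::= p \mid \neg\beta \mid \beta\wedge\beta \mid \triangle_i\beta .
\]
The other Boolean connectives, $\top$ and $\bot$ are the usual propositional
abbreviations.

\begin{definition}[State]
A \emph{state}, or multi-agent belief base, is a tuple $B=(B_1,\dots,B_n,V)$ with
$B_i\subseteq\La_0$ and $V\subseteq\Atm$. We put $B\models p$ iff $p\in V$, and
$B\models\triangle_i\beta$ iff $\beta\in B_i$. The Boolean clauses are classical.
The state is \emph{finite} if all its components are finite, and \emph{correct}
if it satisfies every formula of every $B_i$.
\end{definition}

\begin{definition}[Contexts]
For $\alpha\in\La_0$, the context $\BB_\alpha$ is the set of all states that
satisfy $\alpha$, and $\CB_\alpha$ is the set of correct states in $\BB_\alpha$.
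The \emph{universal contexts} are $\BB_\top$ and $\CB_\top$.
\end{definition}

Throughout, $X$ is either $\BB_\alpha$ (the \emph{plain case}) or $\CB_\alpha$
(the \emph{correct case}). The \emph{alternatives} of agent $i$ at a state $B$
form the set
\[
\R_i(B)=\{B'\in X : B'\models\beta \text{ for all } \beta\in B_i\}.
\]
In the correct case, $B\in\R_i(B)$ for every $B\in X$.

\subsection{Epistemic languages}

The full language $\La$ is given by
\[
\varphi ::= \beta \mid \neg\varphi \mid \varphi\wedge\varphi \mid
\Box_i\varphi \mid \W_i\varphi \mid \On_i\varphi \qquad (\beta\in\La_0).
\]
The three modalities say that agent $i$ implicitly believes $\varphi$, believes
at most $\varphi$, and only believes $\varphi$. We write $\Diamond_i$ for
$\neg\Box_i\neg$. The \emph{depth} of a formula is the nesting depth of these
three modalities, so $\La_0$ is the set of formulas of depth $0$.

\begin{definition}[Satisfaction]
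Let $\ext\varphi=\{B\in X:(B,X)\models\varphi\}$. Formulas of $\La_0$ and Boolean
connectives are interpreted as before. For every state $B$,
\begin{align*}
(B,X)\models\Box_i\varphi &\iff \R_i(B)\subseteq\ext\varphi,\\
(B,X)\models\W_i\varphi &\iff \R_i(B)\supseteq\ext\varphi,\\
(B,X)\models\On_i\varphi &\iff \R_i(B)=\ext\varphi.
\end{align*}
A formula $\varphi$ is \emph{satisfiable in $X$} if $\ext\varphi\neq\emptyset$,
and \emph{valid in $X$} if $\ext\varphi=X$.
\end{definition}

We consider three fragments. The basic language $\LEL$ uses only atoms, Boolean
connectives and $\Box_i$. The language $\LEEL$ adds $\W_i$ to $\LEL$. The
language $\LO$ consists of all $\La$-formulas without $\W_i$. The first two are
the languages of \cite{L19}. There the primitive `at most' operator is
$\W_i\neg$ rather than $\W_i$, which makes no difference.

\section{Structure of the universal context}\label{sec:univ}

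\subsection{Closed sets of states}

A state amounts to an arbitrary assignment of truth values to the formulas $p$
and $\triangle_i\beta$. The product topology therefore makes the set of states a
compact Hausdorff space. The context $X$ is a closed subspace, since it is
defined by $\alpha$ and, in the correct case, by the formulas
$\triangle_i\beta\to\beta$. The sets $\ext\beta$ with $\beta\in\La_0$ are clopen
and form a base of $X$. We write $\cl$ for closure in $X$.

\begin{lemma}\label{lem:top}
Let $\varphi\in\La$.
\begin{itemize}
\item[(a)] Every set $\R_i(B)$ is closed.
\item[(b)] $\ext{\W_i\varphi}$ is closed.
\item[(c)] If $\ext\varphi$ is closed, then so is $\ext{\Diamond_i\varphi}$.
\item[(d)] If $K$ is closed, then $\ext\varphi\setminus K$ is empty or infinite.
\end{itemize}
\end{lemma}

By (a), $\W_i\varphi$ holds at $B$ iff $\cl\ext\varphi\subseteq\R_i(B)$.

A \emph{test set} is a finite set $F\subseteq\La_0$ that contains $\alpha$ and is
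closed under subformulas, where $\beta$ counts as a subformula of
$\triangle_i\beta$. A state $B\in X$ belongs to $\cl A$ iff, for every test set
$F$, some member of $A$ agrees with $B$ on the formulas of $F$. Let
\[
U^F_i(B)=\bigcap\{\ext\beta : \triangle_i\beta\in F \text{ and } \beta\in B_i\},
\]
the empty intersection being $X$. This clopen set contains $\R_i(B)$, and
membership in it depends only on the truth values of the formulas in $F$. The
next lemma lets us prescribe the agents' alternatives while keeping finitely many
explicit facts unchanged.

\begin{lemma}\label{lem:pre}
Let $B\in X$, let $F$ be a test set, and let $C_i\subseteq U^F_i(B)$ be closed
for each $i$. There is $B'\in X$ that has the same valuation as $B$, agrees with
$B$ on $F$, and satisfies, for every $i$,
\[
\R_i(B')=\begin{cases}C_i&\text{in the plain case,}\\
C_i\cup\{B'\}&\text{in the correct case.}\end{cases}
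\]
In particular, if $\alpha=\top$, then for every valuation and all closed sets
$C_1,\dots,C_n$ there is a state of $X$ with that valuation and these
alternatives.
\end{lemma}

\subsection{Types and their closures}

A finite set $\Gamma\subseteq\La$ is \emph{adequate} if it contains $\alpha$, is
closed under subformulas, and contains $\Box_i\chi$ whenever it contains
$\On_i\chi$. Its formulas of depth at most $k$ form an adequate set $\Gamma_k$,
and $\Gamma_0$ is a test set. For $t\subseteq\Gamma$, put
$t^i=\{\psi:\Box_i\psi\in t\text{ or }\triangle_i\psi\in t\}$.

\begin{definition}[Type]
A \emph{$\Gamma$-type} is a set $t\subseteq\Gamma$ containing $\alpha$ such that:
\begin{itemize}
\item for $\neg\varphi\in\Gamma$, we have $\neg\varphi\in t$ iff
$\varphi\notin t$;
\item for $\varphi\wedge\psi\in\Gamma$, we have $\varphi\wedge\psi\in t$ iff
$\varphi,\psi\in t$;
\item $\On_i\chi\in t$ implies $\Box_i\chi\in t$;
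\item in the correct case, $t^i\subseteq t$ for every $i$.
\end{itemize}
We write $[t]$ for the set of states of $X$ at which the true formulas of
$\Gamma$ are exactly those of $t$. The type is \emph{realized} if
$[t]\neq\emptyset$. When $\Gamma$ is fixed, a $\Gamma_k$-type is called a
\emph{$k$-type}.
\end{definition}

The sets $[t]$ with $t$ realized partition $X$. To a $\Gamma$-type $t$ we
associate two sets of states and two sets of formulas for each agent:
\begin{align*}
P_i(t)&=\textstyle\bigcap\{\ext\psi:\psi\in t^i\},\\
K_i(t)&=\textstyle\cl\bigcup\{\ext\chi:\W_i\chi\in t\text{ or }\On_i\chi\in t\},\\
D_i(t)&=\{\psi:\Box_i\psi\in\Gamma\setminus t\},\\
N_i(t)&=\{\chi:\W_i\chi\in\Gamma\setminus t\}\cup
\{\chi:\On_i\chi\in\Gamma\setminus t\text{ and }\Box_i\chi\in t\}.
\end{align*}
By the truth conditions and Lemma~\ref{lem:top}(a), every $B\in[t]$ satisfies
\begin{equation}\label{eq:nec}
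K_i(t)\subseteq\R_i(B)\subseteq P_i(t),\qquad
\R_i(B)\not\subseteq\ext\psi,\qquad \ext\chi\not\subseteq\R_i(B)
\end{equation}
for all $\psi\in D_i(t)$ and $\chi\in N_i(t)$. The following theorem says that
there is no other obstacle to realizing a type.

\begin{theorem}\label{thm:real}
A $\Gamma$-type $t$ is realized if and only if, for every $i$:
\begin{itemize}
\item[(R1)] $K_i(t)\subseteq P_i(t)$;
\item[(R2)] $P_i(t)\not\subseteq\ext\psi$ for all $\psi\in D_i(t)$;
\item[(R3)] $\ext\chi\not\subseteq K_i(t)$ for all $\chi\in N_i(t)$.
\end{itemize}
In particular, if $\Gamma\subseteq\La_0$, then every $\Gamma$-type is realized.
\end{theorem}

To use this criterion we must be able to compute closures.

\begin{theorem}\label{thm:clo}
Let $t$ be a realized $\Gamma$-type and let $B\in X$. Then $B\in\cl[t]$ if and
only if:
\begin{itemize}
\item[(C0)] the formulas of $\Gamma_0$ true at $B$ are those of $t\cap\Gamma_0$;
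\item[(C1)] $K_i(t)\subseteq\R_i(B)$ for all $i$;
\item[(C2)] $\R_i(B)\cap\cl\big(P_i(t)\setminus\ext\psi\big)\neq\emptyset$ for
all $i$ and all $\psi\in D_i(t)$.
\end{itemize}
\end{theorem}

These conditions can be expressed in the language. Suppose that no $\On_i$ occurs
in $\Gamma$, and let $T_k$ be the set of realized $k$-types. For a $k$-type $t$,
define
\begin{equation}\label{eq:c}
c^k_t=\bigwedge_{\beta\in t\cap\Gamma_0}\!\beta\;\wedge
\bigwedge_{\beta\in\Gamma_0\setminus t}\!\neg\beta\;\wedge
\bigwedge_{\W_i\chi\in t}\!\W_i\chi\;\wedge
\bigwedge_{i}\bigwedge_{\psi\in D_i(t)}\;
\bigvee_{\substack{s\in T_{k-1}\\ t^i\subseteq s,\ \psi\notin s}}
\!\Diamond_i c^{k-1}_s .
\end{equation}
Empty conjunctions are omitted and an empty disjunction is $\neg\alpha$. For
$k=0$, only the first two conjunctions are present.

\begin{proposition}\label{prop:c}
If $t\in T_k$, then $\ext{c^k_t}=\cl[t]$.
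\end{proposition}

This follows from Theorem~\ref{thm:clo} by induction on $k$. Indeed,
$P_i(t)\setminus\ext\psi$ is the union of the sets $[s]$ that index the
disjunction, and closure commutes with finite unions.

Note that \eqref{eq:c} introduces no new argument of any $\W_i$. Applying
Theorem~\ref{thm:real} to closure formulas therefore requires no further closure
formulas. This is why nested operators $\W_i$ do not cost one exponential each.

\section{Comparison with qualitative belief structures}\label{sec:cbs}

We recall the structures of \cite{FHV} in the version of \cite[Section~5]{L19},
using sets in place of characteristic functions. Let $Z_0=2^{\Atm}$ and
$Z_{k+1}=Z_k\times(2^{Z_k})^n$. An element of $Z_k$ is thus a tuple
$(f_0,\dots,f_k)$ with $f_0\subseteq\Atm$ and $f_j(i)\subseteq Z_{j-1}$ for
$j\geq1$. It interprets the $\LEEL$-formulas of depth at most $k$. Atoms are read
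from $f_0$. The formula $\Box_i\varphi$ (resp.\ $\W_i\varphi$) holds if $f_k(i)$
is included in (resp.\ includes) the set of elements of $Z_{k-1}$ that satisfy
$\varphi$.

A \emph{coherent belief structure} is an infinite sequence $f=(f_0,f_1,\dots)$ of
this kind in which, for $j\geq1$, the set $f_j(i)$ is the projection of
$f_{j+1}(i)$ to $Z_{j-1}$. It is \emph{correct} if
$(f_0,\dots,f_{j-1})\in f_j(i)$ for all $i$ and all $j\geq1$. It satisfies a
formula of depth $d$ if $(f_0,\dots,f_d)$ does. We write $\CBS$ for the class of
coherent belief structures and $\CBS_{BC}$ for the correct ones.

Theorem~26 of \cite{L19} states that $\BB_\top$ and $\CBS$ have the same
$\LEEL$-validities, and likewise $\CB_\top$ and $\CBS_{BC}$. In each case,
neither inclusion holds.

\begin{theorem}\label{thm:sep}
Let $\kappa=\W_1\Box_1p\to\W_1p$.
\begin{itemize}
\item $\kappa$ is valid in $\BB_\top$ and in $\CB_\top$, but neither in $\CBS$
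nor in $\CBS_{BC}$.
\item $\neg(\Box_1\kappa\wedge\W_1\neg\kappa)$ is valid in $\CBS$ and in
$\CBS_{BC}$, but unsatisfiable in $\BB_\top$ and in $\CB_\top$.
\end{itemize}
\end{theorem}

The argument in \cite{L19} maps each state to its belief hierarchy. This map does
not respect the complement of $\R_i$, because an alternative and a
non-alternative can have the same hierarchy.

In the plain case, closure accounts for the whole difference. Call a formula
\emph{existential} if it is built from propositional formulas by $\wedge$,
$\vee$, $\Diamond_i$ and $\W_i$. Let $\La^+$ be the set of $\LEEL$-formulas in
which every argument of every $\W_i$ is existential. Thus
$\LEL\subseteq\La^+\subseteq\LEEL$.

\begin{theorem}\label{thm:rep}
\leavevmode
\begin{itemize}
\item[(a)] A formula of $\La^+$ is valid in $\BB_\top$ if and only if it is valid
in $\CBS$.
\item[(b)] From any $\varphi\in\LEEL$ one can compute $\varphi^*\in\La^+$ such
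that $\varphi\leftrightarrow\varphi^*$ is valid in $\BB_\top$.
\end{itemize}
Hence $\varphi$ is valid in $\BB_\top$ if and only if $\varphi^*$ is valid in
$\CBS$.
\end{theorem}

Item (a) does not carry over to the correct case. The formula
$\Box_1\W_1\top\to\W_1\top$ is valid in $\CB_\top$ by reflexivity. It fails in
any correct structure with $f_1(i)=Z_0$ and
$f_j(i)=\{g\in Z_{j-1}:g_1(1)=Z_0\}$ for $j\geq2$.

\section{Model checking}\label{sec:mc}

We study the following problem, in both the plain and the correct case. The plain
case for $\LEL$ is the problem of \cite[Section~6]{L19}.

\begin{center}
\fbox{\begin{minipage}{27em}
\underline{$\alpha$-context model checking}\\
\emph{Given}: a formula $\varphi$, a constraint $\alpha\in\La_0$ and a finite
state $B$.\\
\emph{Question}: is $(B,X)\models\varphi$, where $X=\BB_\alpha$ (resp.\
$X=\CB_\alpha$)?
\end{minipage}}
\end{center}

The \emph{$\alpha$-context satisfiability} problem asks, given $\varphi$ and
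$\alpha$, whether $\varphi$ is satisfiable in $X$. The two problems reduce to
each other. If $B$ is finite and $b_i$ is the conjunction of $B_i$, then
$\R_i(B)=\ext{b_i}$. So $\Box_i\psi$ holds at $B$ iff $b_i\wedge\neg\psi$ is
unsatisfiable in $X$, the formula $\W_i\psi$ holds iff $\psi\wedge\neg b_i$ is
unsatisfiable in $X$, and $\On_i\psi$ holds iff both are. Model checking thus
takes polynomial time with a satisfiability oracle, and the queries are in $\LO$
if $\varphi$ is. Conversely, $\varphi$ is satisfiable in $X$ iff
$\Diamond_1\varphi$ holds at the \emph{empty state}
$(\emptyset,\dots,\emptyset)$.

We begin with only believing. The formula $\On_i\chi$ can be true only if
$\ext\chi$ is already closed. Once this has been checked, the closure disappears
from (R1) and (R3), and a depth-first procedure suffices.

\begin{lemma}\label{lem:ps}
In both cases, $\alpha$-context satisfiability for $\LO$ is in PSPACE. It is
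PSPACE-hard for $\alpha=\top$ and $\LEL$-formulas with a single agent.
\end{lemma}

With $\W_i$, condition (R3) asks for a state \emph{outside} a closure. The
witnesses may have exponential size, and their verification depends on negative
answers at smaller depths. Counting the positive answers at each depth takes care
of this dependence.

\begin{lemma}\label{lem:up}
In both cases, $\alpha$-context satisfiability for $\La$ is in \PNEXP.
\end{lemma}

This bound is optimal. One level of $\W_1$ expresses that an exponential
constraint system has a solution, and a second level compares two families of
such systems.

\begin{lemma}\label{lem:low}
Satisfiability in $\BB_\top$ and satisfiability in $\CB_\top$ are \PNEXP-hard for
$\LEEL$-formulas with a single agent in which $\W_1$ is nested to depth two.
\end{lemma}

The classes PSPACE and \PNEXP{} are closed under polynomial time Turing
reductions. The three lemmas and the reductions above therefore give our main
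result.

\begin{theorem}\label{thm:main}
For every $n\geq1$, with or without belief correctness, $\alpha$-context model
checking and $\alpha$-context satisfiability are
\begin{itemize}
\item PSPACE-complete for $\LEL$ and for $\LO$;
\item \PNEXP-complete for $\LEEL$ and for $\La$.
\end{itemize}
Hardness is under polynomial time many-one reductions. It holds for
$\alpha=\top$, for formulas with a single agent and, in the case of model
checking, at the empty state.
\end{theorem}

\section{Conclusion}\label{sec:con}

Model checking in the universal context is decidable without any bound on the
agents' vocabulary. Removing the bound costs nothing for implicit belief and only
believing. For believing at most, it raises the complexity from PSPACE to
\PNEXP. The cause is that sets of alternatives are closed, which is also what
separates the universal context from qualitative belief structures.

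Our proofs use infinite belief bases in the context, as the definition in
\cite{L19} allows. We have not treated introspective agents or common belief. The
latter is not covered by an induction on depth and seems to need a different
analysis of closures.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:top}}

\begin{proof}
(a) We have $\R_i(B)=\bigcap_{\beta\in B_i}\ext\beta$.

(b) The set $\ext{\W_i\varphi}$ is the intersection of the sets
$\ext{\neg\triangle_i\beta}$ over all $\beta\in\La_0$ with
$\ext\varphi\not\subseteq\ext\beta$.

(c) The relation $\{(B,B')\in X^2:B'\in\R_i(B)\}$ is closed, since its complement
is $\bigcup_\beta\ext{\triangle_i\beta}\times\ext{\neg\beta}$. Its intersection
with $X\times\ext\varphi$ is compact, and $\ext{\Diamond_i\varphi}$ is the first
projection of this intersection.

(d) Let $B\in\ext\varphi\setminus K$. Choose $\beta\in\La_0$ with
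$B\in\ext\beta$ and $\ext\beta\cap K=\emptyset$. Let $q$ be an atom that does not
occur in $\alpha$, $\beta$ or $\varphi$. Define an involution $\sigma_q$ of
$\La_0$ as follows. It exchanges $\neg^{2j}q$ and $\neg^{2j+1}q$ for every
$j\geq0$, fixes the other atoms, and commutes with the main connective of every
other formula. Let it act on states by applying $\sigma_q$ to the members of each
base and flipping the value of $q$.

By induction on $\gamma\in\La_0$, we have $\sigma_q(B')\models\sigma_q(\gamma)$
iff $B'\models\gamma$, for every state $B'$. Hence $\sigma_q$ is a bijection of
$X$ that maps $\R_i(B')$ onto $\R_i(\sigma_q(B'))$. It therefore preserves the
truth of all $\La$-formulas without $q$. So
$\sigma_q(B)\in\ext{\varphi\wedge\beta}\subseteq\ext\varphi\setminus K$, and
different atoms $q$ give different states.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pre}}

\begin{proof}
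Give $B'$ the valuation of $B$. We decide whether $\beta\in B'_i$ by recursion on
the length of $\beta$, for all agents simultaneously.
\begin{itemize}
\item If $\triangle_i\beta\in F$, put $\beta\in B'_i$ iff $\beta\in B_i$.
\item Otherwise, put $\beta\in B'_i$ iff $C_i\subseteq\ext\beta$ and, in the
correct case, also $B'\models\beta$.
\end{itemize}
The recursion is well founded, because the truth of $\beta$ at $B'$ depends only
on the valuation and on the membership of shorter formulas in the bases.

Since $F$ is closed under subformulas, $B'$ agrees with $B$ on $F$. In particular
$B'\models\alpha$. In the correct case, a formula put into $B'_i$ by the first
clause belongs to $F$ and is true at $B$, hence at $B'$. One put there by the
second clause is true at $B'$ by definition. So $B'\in X$ in both cases.

Let $C'_i$ be $C_i$ in the plain case and $C_i\cup\{B'\}$ in the correct case.
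Every member of $B'_i$ is true throughout $C_i$; for the first clause this uses
$C_i\subseteq U_i^F(B)$. Thus $C'_i\subseteq\R_i(B')$. Now let
$B''\in X\setminus C'_i$. As $C'_i$ is closed, some $\beta\in\La_0$ is true
throughout $C'_i$ and false at $B''$. Prefixing double negations, we may assume
$\triangle_i\beta\notin F$. Then $\beta\in B'_i$, so $B''\notin\R_i(B')$.

For the last assertion, start from the state with empty bases and the desired
valuation. It belongs to $X$, and $U^F_i(B)=X$ for this state.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:real} and \ref{thm:clo}}

Both theorems rest on the following construction.

\begin{lemma}\label{lem:build}
Let $t$ be a $\Gamma$-type, let $F\supseteq\Gamma_0$ be a test set, and let
$B\in X$ satisfy (C0). For each $i$, let $K_i$ be a closed set and $E_i$ a finite
set such that:
\begin{itemize}
\item[(i)] $K_i(t)\subseteq K_i$ and $K_i\cup E_i\subseteq P_i(t)\cap U^F_i(B)$;
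\item[(ii)] $E_i\not\subseteq\ext\psi$ for all $\psi\in D_i(t)$;
\item[(iii)] $\ext\chi\not\subseteq K_i$ for all $\chi\in N_i(t)$.
\end{itemize}
Then some $B'\in[t]$ agrees with $B$ on $F$ and has
$K_i\cup E_i\subseteq\R_i(B')$ for all $i$.
\end{lemma}

\begin{proof}
Let $B'$ be given by Lemma~\ref{lem:pre} for $C_i=K_i\cup E_i$. The set
$\R_i(B')\setminus K_i$ is finite. By (iii) and Lemma~\ref{lem:top}(d),
\begin{equation}\label{eq:N}
\ext\chi\not\subseteq\R_i(B')\qquad\text{for all }\chi\in N_i(t).
\end{equation}
We show by induction that a formula of $\Gamma$ holds at $B'$ iff it is in $t$,
treating $\Box_i\chi$ before $\On_i\chi$. Formulas of $\Gamma_0$ are covered by
(C0), and the Boolean steps are immediate.

If $\Box_i\psi\in t$, then $C_i\subseteq\ext\psi$ by (i). In the correct case we
also have $\psi\in t$, so $B'\in\ext\psi$ by induction. Thus $\Box_i\psi$ holds
at $B'$. If $\Box_i\psi\notin t$, it fails by (ii).

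If $\W_i\chi\in t$, it holds by (i). If $\W_i\chi\notin t$, it fails by
\eqref{eq:N}.

If $\On_i\chi\in t$, then $\Box_i\chi$ is in $t$ and so holds at $B'$, while
$\ext\chi\subseteq\R_i(B')$ by (i). If $\On_i\chi\notin t$, then either
$\Box_i\chi\notin t$ or $\chi\in N_i(t)$, and in both cases $\On_i\chi$ fails.
\end{proof}

For a $\Gamma$-type $t$, let $B^t$ be the state with valuation $t\cap\Atm$ and
bases $\{\beta:\triangle_i\beta\in t\}$. It satisfies (C0). It belongs to $X$,
because $\alpha\in t$ and, in the correct case, $t^i\subseteq t$. Moreover
$P_i(t)\subseteq U_i^{\Gamma_0}(B^t)$.

\begin{proof}[Proof of Theorem \ref{thm:real}]
Necessity follows from \eqref{eq:nec}. For sufficiency, apply
Lemma~\ref{lem:build} with $B=B^t$, $F=\Gamma_0$ and $K_i=K_i(t)$, letting $E_i$
consist of one element of $P_i(t)\setminus\ext\psi$ for each $\psi\in D_i(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clo}]
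Each condition defines a closed set of states $B$. This is clear for (C0). For
(C1), the set is a finite intersection of sets $\ext{\W_i\chi}$. For (C2), use
the proof of Lemma~\ref{lem:top}(c), which applies to any closed set in place of
$\ext\varphi$. The conditions hold throughout $[t]$ by \eqref{eq:nec}, hence
throughout $\cl[t]$.

Conversely, let $B$ satisfy the conditions and let $F$ be a test set, which we
may assume to include $\Gamma_0$. The open set $U^F_i(B)$ includes $\R_i(B)$. By
(C2), it therefore meets $P_i(t)\setminus\ext\psi$ for each $\psi\in D_i(t)$. Let
$E_i$ consist of one point of each such intersection, and let $K_i=K_i(t)$. Then
$K_i\subseteq U^F_i(B)$ by (C1), and (R1) and (R3) hold because $t$ is realized.
Lemma~\ref{lem:build} gives a member of $[t]$ that agrees with $B$ on $F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}

\begin{proof}
Let $X$ be either universal context, let $B\in\ext p$, and let $F$ be a test set.
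Lemma~\ref{lem:pre} with all $C_i$ empty gives $B'\in\ext p$ that agrees with $B$
on $F$ and has $\R_1(B')\subseteq\{B'\}$. So $B'\in\ext{\Box_1p}$. Hence
$\ext p\subseteq\cl\ext{\Box_1p}$, and $\kappa$ is valid in $X$ by
Lemma~\ref{lem:top}(a). It follows that $\Box_1\kappa\wedge\W_1\neg\kappa$ is
valid in $X$ too.

Let $e=(\{p\},(Z_0,\dots,Z_0))\in Z_1$. It satisfies $p\wedge\neg\Box_1p$. Put
$f_0=\emptyset$ and $f_1(i)=Z_0$. For $j\geq2$, let $f_j(i)$ be the set of
elements of $Z_{j-1}$ that do not have $e$ as an initial segment. Then $f$ is
coherent and correct. Since $f_2(1)=Z_1\setminus\{e\}$, the tuple
$(f_0,f_1,f_2)$ satisfies $\W_1\Box_1p$ and falsifies $\W_1p$. So $f$ falsifies
$\kappa$.

Finally, if $\Box_1\kappa\wedge\W_1\neg\kappa$ held at an element of $Z_3$, then
$\kappa$ would hold throughout $Z_2$. We have just seen that it does not.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rep}}

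\begin{proof}
Let $X=\BB_\top$. By Lemma~\ref{lem:top}(b,c), existential formulas define closed
subsets of $X$.

(a) We show by induction on $k$ that an $\La^+$-formula of depth at most $k$ is
satisfiable in $X$ iff it holds at some element of $Z_k$. This is clear for
$k=0$. Let $k\geq1$. In both semantics, $\Box_i$ distributes over conjunction,
and $\W_i\chi\wedge\W_i\chi'$ is equivalent to $\W_i(\chi\vee\chi')$. Passing to
disjunctive normal form, it suffices to consider a consistent conjunction of
literals together with, for each $i$, one formula $\Box_i\psi_i$, one formula
$\W_i\chi_i$ with $\chi_i$ existential, and some formulas $\neg\Box_i\psi$ and
$\neg\W_i\chi$.

We claim that this conjunction is satisfiable in $X$ (resp.\ $Z_k$) iff the
following hold in $X$ (resp.\ $Z_{k-1}$) for each $i$:
\begin{itemize}
\item $\chi_i\wedge\neg\psi_i$ is unsatisfiable;
\item $\psi_i\wedge\neg\psi$ is satisfiable for each conjunct $\neg\Box_i\psi$;
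\item $\chi\wedge\neg\chi_i$ is satisfiable for each conjunct $\neg\W_i\chi$.
\end{itemize}
Necessity is immediate. For sufficiency, take as alternatives for $i$ the truth
set of $\chi_i$ together with one witness for each formula in the second item. In
$Z_k$ the sets $f_k(i)$ and the valuation can be chosen freely. In $X$ the chosen
sets are closed, so Lemma~\ref{lem:pre} applies. The conjuncts $\neg\W_i\chi$
hold because nonempty truth sets are infinite. In $X$ this is
Lemma~\ref{lem:top}(d), and in $Z_{k-1}$ one can vary the first component on
atoms that do not occur in the formula. This proves the claim. The listed
formulas are in $\La^+$ and have depth at most $k-1$, so the induction is
complete.

The truth of a formula at $(f_0,\dots,f_d)$ depends only on $f_0$ and $f_d$. Any
such pair occurs in a coherent belief structure: take projections of the sets
$f_d(i)$ below level $d$ and full preimages above it. (For $d=0$, take all
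$f_j(i)$ empty.) So a formula of depth $d$ is satisfiable in $\CBS$ iff it holds
somewhere in $Z_d$. Since $\La^+$ is closed under negation, (a) follows.

(b) For $\chi\in\LEEL$ of depth $k$, we construct by induction on $k$ an
existential formula $\chi^\#$ that defines $\cl\ext\chi$. Let $\Gamma$ be the
least adequate set containing $\chi$. By Proposition~\ref{prop:c}, the formula
$\bigvee\{c^k_t:t\in T_k,\ \chi\in t\}$ defines $\cl\ext\chi$. It is built by
$\wedge$, $\vee$ and $\Diamond_i$ from propositional formulas and formulas
$\W_i\xi$ with $\xi$ of smaller depth. Replace each such $\W_i\xi$ by
$\W_i\xi^\#$, which is equivalent by Lemma~\ref{lem:top}(a). The result is
$\chi^\#$.

To obtain $\varphi^*$, replace each outermost subformula $\W_i\chi$ of $\varphi$
by $\W_i\chi^\#$. The sets $T_k$ are computable by Lemma~\ref{lem:up}, whose
proof does not use the present theorem.
\end{proof}

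\subsection{Proof of Lemma \ref{lem:ps}}

We first determine when one type meets the closure of another.

\begin{lemma}\label{lem:meet}
Let $s$ and $t$ be realized $\Gamma$-types. Then $[t]\cap\cl[s]\neq\emptyset$ iff
$s\cap\Gamma_0=t\cap\Gamma_0$ and, for every $i$:
\begin{itemize}
\item[(M1)] $K_i(s)\subseteq P_i(t)$;
\item[(M2)] $P_i(t)\cap\cl\big(P_i(s)\setminus\ext\psi\big)\neq\emptyset$ for all
$\psi\in D_i(s)$;
\item[(M3)] $\ext\chi\not\subseteq K_i(s)\cup K_i(t)$ for all $\chi\in N_i(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Necessity follows from \eqref{eq:nec} for $t$ and Theorem~\ref{thm:clo} for $s$.
For sufficiency, apply Lemma~\ref{lem:build} to $t$ with $B=B^t$, $F=\Gamma_0$
and $K_i=K_i(s)\cup K_i(t)$. Let $E_i$ consist of witnesses to (R2) for $t$ and
witnesses to (M2). The resulting state lies in $[t]$ and satisfies (C0)--(C2)
for $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ps}]
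\emph{Upper bound.} Let $\varphi\in\LO$ have depth $d$, and let $\Gamma$ be the
least adequate set containing $\varphi$. Its cardinality is linear in the input.
For $k\leq d$ we give two procedures on $k$-types. The procedure
$\mathit{Real}_k(t)$ decides whether $[t]\neq\emptyset$, and
$\mathit{Meet}_k(t,s)$ decides whether $[t]\cap\cl[s]\neq\emptyset$. Every
$0$-type is realized and defines a clopen set. So $\mathit{Real}_0$ always
accepts, and $\mathit{Meet}_0(t,s)$ accepts iff $t=s$.

Let $k\geq1$. Call a set \emph{simple} if it is given by a Boolean expression of
polynomial size in the sets $\ext\psi$ with $\psi\in\Gamma_{k-1}$. A simple set
is the union of the sets $[u]$ over the $(k-1)$-types $u$ that satisfy its
expression. For simple $A$ and $A'$, we can thus test $A=\emptyset$ and
$A\cap\cl A'=\emptyset$ by running through types, or pairs of types, and calling
$\mathit{Real}_{k-1}$ or $\mathit{Meet}_{k-1}$. In particular we can test
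inclusions between simple sets, and we can test whether $A$ is closed, that is,
whether $(X\setminus A)\cap\cl A=\emptyset$.

The procedure $\mathit{Real}_k(t)$ rejects if $\ext\chi$ fails to be closed for
some $\On_i\chi\in t$. This is right by Lemma~\ref{lem:top}(a). Otherwise, as no
$\W_i$ occurs in $\Gamma$, the set $K_i(t)=\bigcup\{\ext\chi:\On_i\chi\in t\}$ is
simple, and the procedure tests (R1)--(R3). The procedure $\mathit{Meet}_k(t,s)$
rejects unless $\mathit{Real}_k$ accepts both types. If it does, then $K_i(t)$
and $K_i(s)$ are simple, and the procedure tests the conditions of
Lemma~\ref{lem:meet}.

The recursion has depth $O(d)$, and each call stores polynomially many bits.
Finally, $\varphi$ is satisfiable iff $\mathit{Real}_d$ accepts some type that
contains $\varphi$.

\emph{Lower bound.} Let $\alpha=\top$ and $\varphi\in\LEL$. We recover the
equivalence with Kripke semantics from \cite[Section~3]{L19}. The context $X$ is
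a Kripke model, reflexive in the correct case. Conversely, take a Kripke model,
reflexive in the correct case, and let $\Gamma$ be as above. By induction on $k$,
the formulas of $\Gamma_k$ true at any world form a realized $k$-type. Indeed,
(R1) and (R3) are vacuous, and (R2) is witnessed by states that realize the
$(k-1)$-types of the world's successors. So for one agent, satisfiability in $X$
is satisfiability in the modal logic K (resp.\ KT). Both are PSPACE-hard
\cite{Lad}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:up}}

\begin{proof}
We represent formulas with shared subformulas. Replacing each $\On_i\chi$ by
$\Box_i\chi\wedge\W_i\chi$ then has linear cost, so we may assume that no $\On_i$
occurs in $\varphi$. Let $\Gamma$ be the least adequate set containing $\varphi$,
let $m=|\Gamma|$, and let $d\leq m$ be the depth of $\varphi$.

\paragraph{Tables.}
For a $k$-type $t$, let $\pi^k_t$ be the conjunction of the formulas in $t$ and
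the negations of those in $\Gamma_k\setminus t$. For $k\leq d$, let $\Theta_k$ be
the least adequate set that includes $\Gamma_k$ and contains $\neg\alpha$,
$\pi^j_t$ and $\neg c^j_t$ for all $j\leq k$ and all $j$-types $t$. There are at
most $(m+1)2^m$ pairs $(j,t)$, and each contributes $O(m2^m)$ new subformulas. So
$|\Theta_k|\leq2^{O(m)}$, and $\Theta_k$ can be built from $T_0,\dots,T_{k-1}$ in
time $2^{O(m)}$. Inspection of \eqref{eq:c} shows that $\Theta_0\subseteq\La_0$
and that, for $k\geq1$:
\begin{itemize}
\item if $\Box_i\psi$ or $\triangle_i\psi$ is in $\Theta_k$, then
$\psi\in\Theta_{k-1}$;
\item if $\W_i\chi\in\Theta_k$, then $\chi\in\Gamma_{k-1}$.
\end{itemize}
Define the \emph{table}
\[
S_k=\{(\theta,\theta')\in\Theta_k\times\Theta_k:
\ext\theta\not\subseteq\ext{\theta'}\}.
\]
Since $\ext{\neg\alpha}=\emptyset$, we have $t\in T_k$ iff
$(\pi^k_t,\neg\alpha)\in S_k$. Likewise, $\varphi$ is satisfiable iff
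$(\varphi,\neg\alpha)\in S_d$.

\paragraph{Certificates.}
Let $k\geq1$ and let $h$ be a $\Theta_k$-type. Put
\[
J_i(h)=\{c^{k-1}_s : s\in T_{k-1},\text{ and }\chi\in s
\text{ for some }\W_i\chi\in h\}\subseteq\Theta_{k-1}.
\]
By the second item above and Proposition~\ref{prop:c},
$K_i(h)=\bigcup_{\theta\in J_i(h)}\ext\theta$.

A \emph{$0$-certificate} is a $\Theta_0$-type, which is its own root. For
$k\geq1$, a \emph{$k$-certificate} consists of a $\Theta_k$-type $h$, its root,
and a family of $(k-1)$-certificates, subject to the following conditions for
every $i$:
\begin{itemize}
\item[(1)] $(\theta,\psi)\notin S_{k-1}$ for all $\theta\in J_i(h)$ and
$\psi\in h^i$;
\item[(2)] for each $\psi\in D_i(h)$, the family has a member whose root includes
$h^i$ and omits $\psi$;
\item[(3)] for each $\chi\in N_i(h)$, the family has a member whose root contains
$\chi$ and is disjoint from $J_i(h)$.
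\end{itemize}
By induction on $k$, the roots of $k$-certificates are exactly the realized
$\Theta_k$-types. Indeed, given the induction hypothesis, (1) is (R1), and a
family as in (2) and (3) exists iff (R2) and (R3) hold. Therefore
$(\theta,\theta')\in S_k$ iff the root of some $k$-certificate contains $\theta$
and omits $\theta'$. We then say that the certificate \emph{witnesses} the pair.

At most $|\Theta_k|$ members are needed in each family, and $k\leq m$. So
certificates of size $2^{O(m^2)}$ suffice. Given $S_0,\dots,S_{k-1}$, they can be
checked in time $2^{O(m^2)}$.

\paragraph{Counting.}
Consider the following nondeterministic machine. Its input consists of $\alpha$,
$\varphi$ and binary numbers $\nu_0,\dots,\nu_k$ with $k\leq d$. For
$j=0,\dots,k$ in turn, it builds $\Theta_j$, guesses a set $S'_j$ of exactly
$\nu_j$ pairs from $\Theta_j$, and guesses and checks a witness for each pair. In
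doing so, it uses $S'_0,\dots,S'_{j-1}$ in place of the true tables. It rejects
if a check fails or if some $\nu_j$ exceeds the number of pairs, and otherwise it
accepts. The size bounds above hold whatever tables are guessed, so the language
of this machine is in NEXP.

Suppose that $\nu_j=|S_j|$ for all $j<k$. By induction on $j<k$, some run passes
stage $j$, and every such run has $S'_j=S_j$. Indeed, once the earlier tables are
right, the witnesses guarantee $S'_j\subseteq S_j$, and the two sets have the
same cardinality. Hence the machine accepts iff $\nu_k\leq|S_k|$.

We can thus compute $|S_0|,\dots,|S_d|$ one after the other by binary search,
with $O(m)$ oracle queries of polynomial length for each. A last query, marked by
a flag, runs the machine on these exact numbers and also requires
$(\varphi,\neg\alpha)\in S'_d$. It is accepted iff $\varphi$ is satisfiable.
\end{proof}

\subsection{Proof of Lemma \ref{lem:low}}

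\begin{proof}
Let $X$ be either universal context. We use only agent $1$ and omit its index. In
all applications of Lemma~\ref{lem:pre}, we take $C_i=\emptyset$ for $i\neq1$.

\paragraph{A normal form.}
Let $\Lambda$ be decided by a polynomial time machine $M$ with an oracle
$Q\in\mathrm{NEXP}$. We may assume that $M$ is clocked, so that on input $w$ it
asks at most $N$ queries, with $N$ polynomial in $|w|$, whatever the answers are.
For $v\in\{0,1\}^N$, consider the run in which the $j$-th query receives the
answer $v_j$. Define a language $A$ by:
\begin{itemize}
\item $(w,v,1)\in A$ iff this run accepts and every query answered `yes' is
in $Q$;
\item $(w,v,0)\in A$ iff some query answered `no' is in $Q$.
\end{itemize}
Then $A\in\mathrm{NEXP}$, and
\begin{equation}\label{eq:nf}
w\in\Lambda\iff\text{there is $v$ with $(w,v,1)\in A$ and $(w,v,0)\notin A$.}
\end{equation}

Fix $w$. We can compute in polynomial time a propositional formula
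$\gamma(\bar y;\bar x,\bar z;\bar x',\bar z')$, where
$\bar y=(y_1,\dots,y_N,y_0)$, $\bar x=(x_1,\dots,x_\ell)$ and
$\bar z=(z_1,\dots,z_r)$, such that $(w,v,b)\in A$ iff there is a map
$g:\{0,1\}^\ell\to\{0,1\}^r$ with
\begin{equation}\label{eq:g}
\gamma\big(v,b;\,a,g(a);\,a',g(a')\big)\qquad\text{for all }a,a'\in\{0,1\}^\ell.
\end{equation}
This is the usual encoding of the computation table of a one-tape
nondeterministic machine for $A$. The string $a$ gives a time and a tape position
in binary. The value $g(a)$ records that cell and its two neighbours on the tape,
including the state and the chosen transition where the head is present. The
formula $\gamma$ checks the first row against the input, the overlap of adjacent
records, the step from a record to the cell in the next row, and acceptance in
the last row. We add to $\gamma$ the conjunct $\bar x=\bar x'\to\bar z=\bar z'$,
which does not affect \eqref{eq:g}.

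\paragraph{Trees.}
Regard $\bar y$, $\bar x$ and $\bar z$ as atoms, and put
$\bar u=(\bar x,\bar z)$. Let $H=\ell+1$ and take further atoms
$x_0,e_0,\dots,e_H$. The formulas
$\lambda_j=e_j\wedge\bigwedge_{j'\neq j}\neg e_{j'}$ are mutually exclusive.

A \emph{branch} of $B$ is a sequence $B=B^0,\dots,B^H$ with
$B^j\models\lambda_j$ and $B^{j+1}\in\R(B^j)$. Its last state is a \emph{leaf} of
$B$, called \emph{left} if it satisfies $x_0$ and \emph{right} otherwise.
Consecutive states of a branch are distinct, so the loops of the correct case
play no role in branches. Put
\begin{align*}
\langle j\rangle\psi&=\Diamond(\lambda_j\wedge\psi), &
\mathit{left}(\psi)&=\lambda_0\wedge\langle1\rangle\cdots\langle H\rangle
(x_0\wedge\psi),\\
[j]\psi&=\Box(\lambda_j\to\psi), &
\mathit{right}(\psi)&=\lambda_0\wedge\langle1\rangle\cdots\langle H\rangle
(\neg x_0\wedge\psi),
\end{align*}
and define
\begin{align*}
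\tau={}&\lambda_0\wedge\bigwedge_{j=1}^{H}[1]\cdots[j-1]
\Big(\langle j\rangle[j+1]\cdots[H]\,x_{j-1}\wedge
\langle j\rangle[j+1]\cdots[H]\,\neg x_{j-1}\Big),\\
\eta={}&\bigwedge_{u\in\bar u}
\Big(\big(\mathit{left}(u)\leftrightarrow\neg\mathit{left}(\neg u)\big)\wedge
\big(\mathit{right}(u)\leftrightarrow\neg\mathit{right}(\neg u)\big)\Big)\\
&\wedge\neg\gamma\big(\bar y;\,(\mathit{left}(u))_{u\in\bar u};\,
(\mathit{right}(u))_{u\in\bar u}\big).
\end{align*}
If $\tau$ holds at $B$, then every assignment to $x_0,\dots,x_\ell$ occurs at a
leaf of $B$, as one sees by choosing the states of a branch one after the other.

Let $\mathit{Bad}$ be the set of states $B\in X$ that have a left leaf and a
right leaf whose values for $\bar u$, together with the values of $\bar y$ at
$B$, falsify $\gamma$. The formula $\eta$ holds at $B$ iff $B\in\mathit{Bad}$,
all left leaves of $B$ agree on $\bar u$, and all right leaves of $B$ agree on
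$\bar u$.

\medskip\noindent\emph{Claim 1.} $\cl\ext\eta=\mathit{Bad}$.

The set $\mathit{Bad}$ is a finite union of sets
$\ext{\delta\wedge\mathit{left}(\delta')\wedge\mathit{right}(\delta'')}$ with
$\delta,\delta',\delta''$ propositional. It is thus closed by
Lemma~\ref{lem:top}(c), and it includes $\ext\eta$.

Conversely, let $B\in\mathit{Bad}$, fix two branches that witness this, and let
$F$ be a test set. We copy each of the two branches $B^0,\dots,B^H$, starting
from its leaf. Lemma~\ref{lem:pre} applied to $B^H$ with $C_1=\emptyset$ gives
$\hat B^H$. For $j=H-1,\dots,1$, applied to $B^j$ with $C_1=\{\hat B^{j+1}\}$, it
gives $\hat B^j$. Its hypothesis holds because $B^{j+1}\in U^F_1(B^j)$ and
$\hat B^{j+1}$ agrees with $B^{j+1}$ on $F$. Finally, apply it to $B$, with $C_1$
consisting of the two states $\hat B^1$. The resulting state agrees with $B$ on
$F$ and has exactly two branches, with the same valuations as the original two.
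So it satisfies $\eta$. This proves the claim.

\medskip\noindent\emph{Claim 2.} $(w,v,b)\in A$ iff some state in
$\ext\tau\setminus\mathit{Bad}$ gives $\bar y$ the values $(v,b)$.

Let $g$ satisfy \eqref{eq:g}. By the last assertion of Lemma~\ref{lem:pre}, we
can build a full binary tree of states of height $H$, from the leaves up, in
which the alternatives of a node are its children (and the node itself in the
correct case). Let the nodes at level $j$ satisfy $\lambda_j$. Let the leaf with
address $(a_0,a)$ give $(x_0,\bar x,\bar z)$ the values $(a_0,a,g(a))$, and let
the root give $\bar y$ the values $(v,b)$. The root satisfies $\tau$, and by
\eqref{eq:g} it is not in $\mathit{Bad}$.

Conversely, take a state as in the claim. For each $a$, choose a left leaf and a
right leaf at which $\bar x$ has the value $a$. By the conjunct added to
$\gamma$, they give $\bar z$ the same value, which we call $g(a)$. Comparing the
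left leaf for $a$ with the right leaf for $a'$ yields \eqref{eq:g}. This proves
the claim.

\paragraph{Comparing the two families.}
Write $v(B)$ for the values of $y_1,\dots,y_N$ at $B$. Let
$\tau_1=\tau\wedge y_0$ and $\tau_0=\tau\wedge\neg y_0$, and define
\[
\rho=\W\eta\wedge\bigwedge_{j=1}^N\big((y_j\to\W\neg y_j)\wedge
(\neg y_j\to\W y_j)\big),\qquad \theta_b=\rho\wedge\neg\W\tau_b .
\]
The set $G_v=\mathit{Bad}\cup\{B\in X:v(B)\neq v\}$ is closed. By Claims 1 and 2,
\begin{equation}\label{eq:G}
B\in\ext\rho\iff G_{v(B)}\subseteq\R(B),\qquad\qquad
(w,v,b)\in A\iff\ext{\tau_b}\not\subseteq G_v .
\end{equation}

\medskip\noindent\emph{Claim 3.}
$\cl\ext{\theta_b}=\{B\in\ext\rho:(w,v(B),b)\in A\}$.

For each $v$, the set of $B\in\ext\rho$ with $v(B)=v$ is closed by
Lemma~\ref{lem:top}(b). So the right-hand side is closed. It includes
$\ext{\theta_b}$ by \eqref{eq:G}. Conversely, let $B$ belong to it, let $v=v(B)$,
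and let $F$ be a test set. Since $G_v\subseteq\R(B)\subseteq U^F_1(B)$, we can
apply Lemma~\ref{lem:pre} with $C_1=G_v$. The resulting state $B'$ agrees with
$B$ on $F$ and satisfies $\rho$. By \eqref{eq:G} and Lemma~\ref{lem:top}(d), the
set $\ext{\tau_b}\setminus G_v$ is infinite, whereas
$\R(B')\subseteq G_v\cup\{B'\}$. So $B'$ satisfies $\theta_b$. This proves the
claim.

\medskip
Every $v$ equals $v(B)$ for some $B\in\ext\rho$, since states with empty bases
satisfy $\rho$. By \eqref{eq:nf} and Claim 3,
\[
w\in\Lambda\iff\cl\ext{\theta_1}\not\subseteq\cl\ext{\theta_0}
\iff\ext{\theta_1}\not\subseteq\cl\ext{\theta_0}.
\]
The last condition holds iff the formula
\[
\W\theta_0\wedge\neg\W\theta_1
\]
is satisfiable in $X$. Indeed, it is necessary by Lemma~\ref{lem:top}(a). It is
sufficient by the last assertion of Lemma~\ref{lem:pre}, with
$C_1=\cl\ext{\theta_0}$, and Lemma~\ref{lem:top}(d). This formula belongs to
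$\LEEL$, nests $\W$ to depth two, and can be computed from $w$ in polynomial
time.
\end{proof}

\end{document}
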